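# Optimal Fake Features for Estimation under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fake features are regressors that enter a linear model but play no part in generating the data. White Gaussian fake features are known to be able to lower the estimation error. We ask how much more can be gained by designing their distribution. When the dimensions grow proportionally, the answer is that nothing can be gained beyond tuning their variance. We compute the smallest limiting error over all distributions, with no assumption on moments, rank or dependence between coordinates. The result holds for the parameter error and for the output error, with correlated Gaussian underlying features and any assumed noise level. The main tool is a finite-sample inequality which shows that the Marchenko–Pastur spectrum is extremal among Gram matrices of i.i.d. vectors. We also find how many fake features are needed to improve on least squares, and the exact price of using them in place of ridge regularization.

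## I. Introduction

This paper concerns the choice of fake features in linear estimation. The observations come from the system $y\approx A_Sx_S+A_Cx_C$, while the estimator is built on the model $y\approx A_Sx_S+A_Fx_F$. The fake features $A_F\in\mathbb R^{n\times p_F}$ are independent of the system. Hellkvist, Özçelikkale and Ahlén [1] separated the error in $x_S$ from the output error, and showed that standard Gaussian fake features can reduce the former substantially.

Since fake features carry no information, they can be drawn from any distribution. They may be correlated, sparse, heavy-tailed or categorical. This raises a question: *given $p_F$, which fake features are the best, and how small can they make the error?*

Earlier work evaluates specific families. A diverging number of weak random regressors reproduces ridge regression [2], and added noise regressors have been used in forecasting [3]. Limiting output errors for Gaussian features, or linear images of i.i.d. variables, are given in [4]–[6]. The closest of these to our question is [4, Sec. 3.2], where the variance of Gaussian noise features is tuned numerically. Correlated Gaussian fake features are simulated in [1], and high-probability bounds for the white case are given in [7]. The distribution of added features can change the shape of the error curve drastically [8].

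Distribution-free lower bounds are known for the part of the output error that is caused by noise. Mourtada [9] treats least squares. Holzmüller [10] obtains the bound $\sigma^2n/(p+1-n)$ for interpolation with $p$ full-rank features and noise variance $\sigma^2$. Ghosh and Belkin [11] allow a non-zero training error, and their bound becomes tight as $p/n\to\infty$. These results do not bound the error in a subset of the parameters. They also leave out the bias, against which fake features trade variance.

Our contributions are the following:

- We find the limit of the smallest parameter error over all distributions of the fake features. White Gaussian fake features achieve it.
- We prove a finite-sample inequality between the first two resolvent traces of the Gram matrix of arbitrary i.i.d. vectors.
- We show that white Gaussian fake features are also optimal for the output error, although at a prescribed amount of shrinkage they can be beaten.
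- For isotropic underlying features, we find the sharp thresholds in $p_F$ for improving on least squares, and the sharp $1/p_F$ loss relative to tuned ridge regression.

Section II states the problem. Sections III and IV treat the parameter error and the output error, and Section V treats the number of fake features. Sections VI–VIII contain numerical values, discussions and conclusions.

**Notation:** $M^+$ is the pseudoinverse, $\|M\|$ is the spectral norm, $\preceq$ is the positive semidefinite order, and $(\cdot)_+=\max(\cdot,0)$. The covariance matrix of $x$ is $K_x$.

## II. Problem Statement

### A. The Underlying System and the Fake Features

The underlying system is
$$y=A_Sx_S+A_Cx_C+v\in\mathbb R^n .$$
The rows of $A_S\in\mathbb R^{n\times p_S}$ are i.i.d. $\mathcal N(0,\Sigma)$, and the missing features $A_C$ are standard Gaussian. The unknowns and the noise have zero mean, and $K_v=\sigma_v^2I$. The effective noise level is $s=\sigma_v^2+\operatorname{tr}K_{x_C}$.

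The rows of $A_F$ are i.i.d. with an **arbitrary** probability law $\mu$ on $\mathbb R^{p_F}$. The objects $A_S$, $A_C$, $A_F$, $(x_S,x_C)$ and $v$ are independent.

### B. The Estimator and the Expected MSE

With $\bar A=[A_S,A_F]$ and the assumed noise level $\hat\sigma^2\ge0$, the estimator of [1] is
$$\begin{bmatrix}\hat x_S\\ \hat x_F\end{bmatrix}=\bar A^T(\bar A\bar A^T+\hat\sigma^2I)^+y .$$
An assumed covariance for $x_F$ other than $I$ amounts to a linear change of $\mu$, so it is covered as well. The expected mean squared errors (MSEs) of the parameters and of the output are
$$\varepsilon_S(\mu)=\mathbb E\|x_S-\hat x_S\|^2,\qquad \varepsilon_y(\mu)=\mathbb E\,(y_*-a_{S*}^T\hat x_S-a_{F*}^T\hat x_F)^2,$$
where $*$ marks a new sample. Both may be infinite. The MSE over all unknowns is $\varepsilon_S+\operatorname{tr}K_{x_C}$.

### C. The Large-System Limit

Let $n\to\infty$ with $p_S/n\to\gamma\in(0,\infty)$ and $p_F/n\to\phi\in(0,\infty)$. We fix $s>0$, and take $\hat\sigma^2=n\ell$ with a fixed $\ell\ge0$.

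Let $(\lambda_i,\mathbf u_i)$ be the eigenpairs of $\Sigma$, with all $\lambda_i$ in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. We assume weak convergence to finite measures,
$$\frac1n\sum_i\delta_{\lambda_i}\to\pi,\qquad \sum_i(\mathbf u_i^TK_{x_S}\mathbf u_i)\,\delta_{\lambda_i}\to\tau .$$
Thus $\pi$ has mass $\gamma$, and $\tau$ has mass $t=\lim\operatorname{tr}K_{x_S}$.

For $\xi\ge0$ and $j=0,1$, define
$$z(\xi)=\ell+\int\frac{\lambda\,d\pi}{1+\xi\lambda},\qquad d(\xi)=1-\xi z(\xi),$$
$$b_j(\xi)=\int\frac{\lambda^j\,d\tau}{(1+\xi\lambda)^2},\qquad g_j(\xi)=\frac1{z(\xi)^2}\int\frac{\lambda^{j+1}\,d\pi}{(1+\xi\lambda)^2}.$$
Here $1/\xi$ acts as an effective ridge parameter, and $nd$ is the number of degrees of freedom spent on the fake features. The function $d$ decreases strictly from $d(0)=1$, and $(1-d)g_1<1$.

On the interval $\mathcal I=\{\xi>0:\ 0\le d(\xi)<\phi\}$, let
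$$\eta(\xi)=\frac{d}{\xi(\phi-d)},\qquad \Phi_y(\xi)=\frac{s+b_1}{1-(1-d)^2g_1-d^2/\phi},\qquad \Phi_S(\xi)=b_0+(1-d)^2g_0\Phi_y .$$
If $\ell=0$ and $\gamma<1$, the errors of least squares without fake features tend to
$$\Phi_S^{LS}=\frac s{1-\gamma}\int\frac{d\pi}\lambda,\qquad \Phi_y^{LS}=\frac s{1-\gamma}.$$
In all other cases we set $\Phi_S^{LS}=\Phi_y^{LS}=\infty$. We use $\inf\emptyset=\infty$.

## III. The Best Fake Features for Estimating the Unknowns

Our first main result gives the smallest parameter error that fake features can achieve.

**Theorem 1.** *With the infimum taken over all probability laws on $\mathbb R^{p_F}$,*
$$\lim_{n\to\infty}\ \inf_\mu\ \varepsilon_S(\mu)=\varepsilon_S^*:=\min\Big\{\Phi_S^{LS},\ \inf_{\xi\in\mathcal I}\Phi_S(\xi)\Big\}.$$
*For $\xi\in\mathcal I$, the law $\mathcal N(0,\eta(\xi)I)$ gives $\varepsilon_S\to\Phi_S(\xi)$. The limit above is unchanged if $\mu$ is restricted to the laws $\mathcal N(0,\eta I)$, $\eta\ge0$.*

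Proof: See Appendix B.

We note the following:

1. The competing laws may depend on $n$, $\Sigma$, $K_{x_S}$, $s$ and $\ell$. All of this knowledge is useful only for choosing the scalar $\eta$.
2. Correlation among the underlying features gives no reason to correlate the fake ones.
3. Any non-linear feature map applied to irrelevant inputs defines a law $\mu$, so the theorem bounds all such constructions.

### A. An Extremal Property of the Marchenko–Pastur Spectrum

The fake features affect the limiting parameter error through two resolvent traces of their Gram matrix. The first sets the shrinkage, and the second sets the variance. The next result bounds the second in terms of the first.

**Theorem 2.** *Let $F\in\mathbb R^{n\times p}$, $n\ge2$, have i.i.d. rows with an arbitrary law. Let $H=(I+FF^T)^{-1}$ and $D=n-\mathbb E\operatorname{tr}H$. Then*
$$\mathbb E\operatorname{tr}H^2\ \ge\ \frac{(n-D)^2}{\,n-D^2/p\,}-2 .$$

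Proof: See Appendix C.

White Gaussian rows give equality up to $o(n)$, see (9). Cauchy–Schwarz alone gives the denominator $n$. The term $D^2/p$ accounts for the overlaps that i.i.d. vectors in $\mathbb R^p$ cannot avoid. In this sense Theorem 2 is a resolvent counterpart of the Welch bound [12], and its proof borrows the second-moment argument behind that bound.

## IV. The Best Fake Features for Predicting the Observations

The output error also contains $a_{F*}^T\hat x_F$, whose size is not determined by the spectrum of $A_F$. The same family is nevertheless optimal.

**Theorem 3.** *We have*
$$\lim_{n\to\infty}\ \inf_\mu\ \varepsilon_y(\mu)=\varepsilon_y^*:=\min\Big\{\Phi_y^{LS},\ \inf_{\xi\in\mathcal I}\Phi_y(\xi)\Big\}.$$
*For $\xi\in\mathcal I$, the law $\mathcal N(0,\eta(\xi)I)$ gives $\varepsilon_y\to\Phi_y(\xi)$. The limit above is unchanged if $\mu$ is restricted to the laws $\mathcal N(0,\eta I)$, $\eta\ge0$.*

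Proof: See Appendix D.

**Remark 1.** The proof of Theorem 1 compares each law with the white Gaussian law that has the same $\xi$. For the output error, that comparison is false. Take $\Sigma=I$, $\ell=0$, $\gamma=5$ and $p_F=n$, and let each row of $A_F$ be $n$ times a uniformly chosen coordinate vector. These categorical fake features give $\lim\varepsilon_y\approx1.60\,(s+b_1)$, while $\Phi_y\approx1.74\,(s+b_1)$ at the same $\xi$ (see Appendix D). Theorem 3 shows that such an advantage disappears once the variance is tuned.

## V. Effect of the Number of Fake Features

In this section, $\Sigma=I$ and $\ell=0$, as in [1, Thm. 1]. With $u=\xi/(1+\xi)$, we have $d=1-\gamma u$ and
$$\Phi_y=\frac{s+t(1-u)^2}{1-\gamma u^2-d^2/\phi},\qquad s+\Phi_S=\Big(1-\frac{d^2}\phi\Big)\Phi_y.\tag{1}$$

**Corollary 1.** *Let $\gamma<1$.*

*i) If $\phi\le1-\gamma^2$, then $\varepsilon_S^*=\Phi_S^{LS}$ for all $s$ and $t$. If $\phi>1-\gamma^2$, then $\varepsilon_S^*<\Phi_S^{LS}$ whenever $t/s$ is small enough.*

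*ii) The same holds for $\varepsilon_y^*$ and $\Phi_y^{LS}$, with the threshold $(1-\gamma^2)/\gamma$.*

Proof: See Appendix E.

To leading order, then, fake features of any kind can improve the parameter estimate only if $p_F>n-p_S^2/n$. Improving the prediction takes $n/p_S$ times as many. For laws of full rank, the impossibility in ii) also follows from [10].

Ridge regression without fake features corresponds to $\ell>0$ and $d=0$ in Theorem 1. Its limiting MSE is $R(u)-s$, where
$$R(u)=\frac{s+t(1-u)^2}{1-\gamma u^2},\qquad 0<u<\min(1,1/\gamma).$$

**Corollary 2.** *Let $t>0$, and let $u_0$ be the root of $\gamma us=t(1-u)(1-\gamma u)$ in $(0,\min(1,1/\gamma))$. Tuned ridge regression has the limiting MSE $t(1-u_0)$. With $c_0=s(1-\gamma u_0)/(1-\gamma u_0^2)$, as $\phi\to\infty$,*
$$\varepsilon_S^*=t(1-u_0)+\frac{\gamma u_0^2c_0+o(1)}{\phi},\qquad \varepsilon_y^*=s+t(1-u_0)+\frac{c_0+o(1)}{\phi}.$$

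Proof: See Appendix E.

## VI. Numerical Results

We evaluate the limit formula (1) for $\gamma=1/2$ and $s=t$. These are the proportions of the experiment in [1] with $n=200$, $p_S=100$, $p_C=0$ and $\sigma_v=10$. The table gives $\varepsilon_S/t$. Least squares gives $1$, and tuned ridge regression gives $0.414$.

| $\phi$ | Standard Gaussian | Best over all laws | Best $\eta$ |
|---|---|---|---|
| 1 | 0.852 | 0.745 | 4.3 |
| 2 | 0.541 | 0.512 | 0.52 |
| 10 | 0.828 | 0.430 | 0.056 |

For $\phi\le3/4$, no law improves on least squares.

## VII. Discussions

The lower bounds rely on the rows of $A_F$ being identically distributed, as they are when the fake features are sampled along with the data. With $p_F=n$, the deterministic choice $A_F\propto I$ makes $\hat x_S$ a ridge estimate. It reaches $0.414$ in Section VI, whereas no i.i.d. design with $p_F=n$ gets below $0.745$.

Theorems 1 and 3 are limit statements. We do not claim that the Gaussian law is exactly optimal for finite $n$, or that it is the only asymptotically optimal law. Non-Gaussian underlying features are not covered, and neither are added features that depend on the underlying ones.

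## VIII. Conclusions

We have determined the smallest limiting parameter and output errors that a given number of fake features can achieve. In both cases, the search over all distributions reduces to a search over the variance of white Gaussian noise.

## Appendix

### A. Preliminaries

Write $A=A_S$, $x=x_S$, $k=p_S$ and $w=A_Cx_C+v$. Then $\mathbb Eww^T=sI$ and $\mathbb Exw^T=0$. All errors are quadratic in $(x,w)$, so we may take $x$ and $w$ to be independent and Gaussian.

We use three standard facts.

**(F1) Marchenko–Pastur law** [13], [14]. Let $Z\in\mathbb R^{n\times N}$ be standard Gaussian, with $N/n\to\phi$, and let $\eta\ge0$ and $z>0$. Then $\frac1n\operatorname{tr}(\eta ZZ^T/n+zI)^{-1}$ converges almost surely to the unique positive solution $m(z)$ of
$$zm=1-\frac{\phi\eta m}{1+\eta m}.$$
The normalized trace of the squared inverse converges to $-m'(z)$.

**(F2) Bounded differences** [15]. Suppose that a function of $n$ independent variables changes by at most $c$ when one variable is replaced. Then it deviates from its mean by more than $a$ with probability at most $2e^{-2a^2/(nc^2)}$.

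**(F3) Interlacing.** For $F\in\mathbb R^{n\times p}$, let $H=(I+FF^T)^{-1}$ and $Q=(I+F^TF)^{-1}$. Then $HF=FQ$ and $\operatorname{tr}Q^j=\operatorname{tr}H^j+p-n$. Deleting a row of $F$ increases $\operatorname{tr}Q^j$ by an amount in $[0,1]$.

For $F$ with i.i.d. rows, (F2) and (F3) show that the event
$$\Omega=\big\{|\operatorname{tr}Q^j-\mathbb E\operatorname{tr}Q^j|\le n^{2/3},\ j=1,2\big\}$$
has probability tending to one, uniformly over the law of the rows.

We will condition on $C=A_FA_F^T+n\ell I$. For a deterministic $C\succeq0$, let
$$G=AA^T+C,\qquad \alpha=G^+y,\qquad r=x-A^T\alpha,\qquad T=I-A^TG^+A .$$
Completing the square gives, for every vector $\mathbf u$,
$$\mathbf u^TT\mathbf u=\min_\beta\ \|\mathbf u-A^T\beta\|^2+\beta^TC\beta.\tag{2}$$

Let $q(\xi)=\operatorname{tr}\Sigma(I+\xi\Sigma)^{-1}$ and
$$\Delta_C(\xi)=q(\xi)\big[\xi-\operatorname{tr}(C+q(\xi)I)^{-1}\big].$$
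Then $\Delta_C(0)<0$. Since $q$ is decreasing,
$$\Delta_C'(\xi)\ge\operatorname{tr}\Sigma(I+\xi\Sigma)^{-2}\ge c_Ln\qquad\text{for }0\le\xi\le L,\tag{3}$$
where $c_L>0$ does not depend on $C$ or $n$. Let $\xi(C)$ be the unique zero of $\Delta_C$, or $\infty$ if there is none.

Lemma 1 is a deterministic equivalent of a familiar kind, obtained by the leave-one-out method (cf. [5], [14]). We prove it because we need uniformity over $C$, which may be singular or unbounded.

**Lemma 1.** *Fix $L$, and suppose that $\xi=\xi(C)\le L$. Let $q=q(\xi)$, $\bar T=(I+\xi\Sigma)^{-1}$, $\psi=\operatorname{tr}(C+qI)^{-2}$ and*
$$P=\frac{s+\operatorname{tr}K_x\Sigma\bar T^2}{1-\psi\operatorname{tr}\Sigma^2\bar T^2}.$$
*Uniformly over such $C$, we have $P=O(1)$, $\|\mathbb ET-\bar T\|=o(1)$ and*
$$\mathbb E\|r\|^2=\operatorname{tr}K_x\bar T^2+P\psi\operatorname{tr}\Sigma\bar T^2+o(1),\qquad s+\mathbb Er^T\Sigma r=P+o(1),$$
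$$(P-o(1))(C+qI)^{-2}\preceq\mathbb E\alpha\alpha^T\preceq(P+o(1))(C+qI)^{-2}.$$

Proof: See Appendix F.

**Lemma 2.** *For $j=0,1$,*
$$\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \inf_{C:\ \xi(C)>L}\mathbb Er^T\Sigma^jr\ \ge\ \frac s{(1-\gamma)_+}\int\lambda^{j-1}d\pi .$$

Proof: See Appendix G.

Lemma 3 trades test error against training error for ridge regression on pure noise. It is in the spirit of [10], [11].

**Lemma 3.** *Let $f_*$ and the rows of $F\in\mathbb R^{n\times p}$ be i.i.d., with a law that may depend on $n$. Suppose that $p/n\to\phi$ and $\frac1n\mathbb E\operatorname{tr}H^2\to h$. Let $\nu=\|HFf_*\|^2$ and $V=\liminf\mathbb E[\nu1_\Omega]$. Then, for $0\le d_0<\min(1,\phi)$,*
$$1+V\ge\frac\phi{\phi-d_0}\big(1-\omega(d_0)h\big),\qquad\text{where }\ \omega(d)=\frac d{\phi(1-d)}.$$

Proof: See Appendix H.

### B. Proof of Theorem 1

We have $\hat x_S=A^T\alpha$ and $\hat x_F=A_F^T\alpha$. The new sample's underlying features and noise have zero mean and are independent of $a_{F*}$. Hence
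$$\varepsilon_S=\mathbb E\|r\|^2,\qquad \varepsilon_y=s+\mathbb Er^T\Sigma r+\mathbb E(a_{F*}^TA_F^T\alpha)^2.\tag{4}$$

*1) Reduction to two traces.* Let $h_j(z)=\frac1n\operatorname{tr}\big(I+A_FA_F^T/(nz)\big)^{-j}$ for $j=1,2$. These functions are 2-Lipschitz in $\log z$. With $z_n(\xi)=\ell+q(\xi)/n$, which tends to $z(\xi)$ locally uniformly,
$$\Delta_C(\xi)=q(\xi)\Big[\xi-\frac{h_1(z_n(\xi))}{z_n(\xi)}\Big].\tag{5}$$

Suppose that for some $\xi\in[0,\infty)$, with $z=z(\xi)>0$ and $d=d(\xi)$,
$$\mathbb Eh_1(z)\to\xi z=1-d,\qquad \mathbb Eh_2(z)\to h.\tag{6}$$
Then $h\le1-d$, so $g_1h<1$. Since $\operatorname{rank}A_F\le p_F$, we also have $0\le d\le\min(1,\phi)$.

Set $F=A_F/\sqrt{nz}$ and $f_*=a_{F*}/\sqrt{nz}$. On $\Omega$, (5) gives $\Delta_C(\xi)=o(n)$, so $\xi(C)\to\xi$ by (3). Thus $C+q(\xi(C))I=A_FA_F^T+n(z+o(1))I$, and $\psi\operatorname{tr}\Sigma^{j+1}\bar T^2\to g_jh$. Lemma 1 gives, uniformly on $\Omega$,
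$$\mathbb E\big[\|r\|^2\,\big|\,A_F\big]\to b_0+\frac{g_0h(s+b_1)}{1-g_1h},\tag{7}$$
and the output MSE conditional on $(A_F,a_{F*})$ equals
$$\Big(\frac{s+b_1}{1-g_1h}+o(1)\Big)(1+\nu).\tag{8}$$

Define $\underline h(d)=(1-d)^2/(1-d^2/\phi)$, with $\underline h(1)=0$. This function is continuous on $[0,\min(1,\phi)]$ and is at most $1-d$ there. For $\xi\in\mathcal I$ and $h=\underline h(d)$, the limit in (7) is $\Phi_S(\xi)$.

*2) White Gaussian fake features.* Let $\xi\in\mathcal I$ and $\mu=\mathcal N(0,\eta I)$ with $\eta=\eta(\xi)$. Then $\phi\eta\xi/(1+\eta\xi)=d$, so $m(z)=\xi$ in (F1). Differentiating $z=1/m-\phi\eta/(1+\eta m)$ gives $-m'(z)=\xi^2/(1-d^2/\phi)$. Hence (6) holds with
$$h=-z^2m'(z)=\underline h(d).\tag{9}$$

We next show that $\Omega^c$ contributes $o(1)$ to both errors. Given $\bar A$, both are at most a constant times $1+\operatorname{tr}G^{-1}$, so it suffices to bound $\operatorname{tr}G^{-1}$ in $L^2$.

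- If $\ell>0$, then $\operatorname{tr}G^{-1}\le1/\ell$.
- If $\ell=0$, then $G\succeq cZZ^T$ for a constant $c>0$ and a standard Gaussian $Z\in\mathbb R^{n\times N}$. Here $N=k+p_F$ if $d>0$, and $N=k$ if $d=0$. Since $1-d<\gamma$ and $d<\phi$, we have $\lim N/n>1$. The diagonal entries of $(ZZ^T)^{-1}$ are distributed as $1/\chi^2_{N-n+1}$, which gives the bound.

Thus $\varepsilon_S\to\Phi_S(\xi)$. If $\ell=0$ and $\gamma<1$, the choice $\eta=0$ attains $\Phi_S^{LS}$ and $\Phi_y^{LS}$, because $\mathbb E(A^TA)^{-1}=\Sigma^{-1}/(n-k-1)$.

*3) Arbitrary fake features.* Take any sequence of laws. It suffices to show that every subsequence has a further subsequence along which $\liminf\varepsilon_S\ge\varepsilon_S^*$. The function $\mathbb E\Delta_C$ also satisfies (3). Let $\xi_n$ be its zero, or $\infty$ if there is none. Pass to a subsequence with $\xi_n\to\xi\in[0,\infty]$.

Suppose that $\xi=\infty$. For each $L$ and large $n$, we have $\mathbb E\Delta_C(L+1)<0$, so $\mathbb E\Delta_C(L)\le-c_{L+1}n$. By (5) and the concentration of $h_1$, $\mathbb P(\xi(C)>L)\to1$. Since $\xi(C)\le1/\ell$, this forces $\ell=0$. Lemma 2 and (4) now give
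$$\liminf\varepsilon_S\ge\Phi_S^{LS},\qquad \liminf\varepsilon_y\ge\Phi_y^{LS}.\tag{10}$$

Suppose that $\xi<\infty$. The first limit in (6) follows from (5), and the second holds along a further subsequence. Theorem 2 gives $h\ge\underline h(d)$. The limit in (7) is non-decreasing in $h$, so $\liminf\varepsilon_S\ge\Phi_S(\xi)$ if $\xi\in\mathcal I$.

The only other possibility is $d=\min(1,\phi)$. Then $\xi$ is the left end point of the non-empty interval $\mathcal I$. By continuity, the value of (7) at $h=\underline h(d)$ is $\lim_{\xi'\downarrow\xi}\Phi_S(\xi')\ge\varepsilon_S^*$. ∎

### C. Proof of Theorem 2

Let $f_1,\dots,f_n$ be the rows of $F$. Let $Q'$ be $Q$ with $f_1$ deleted, and let $Q''$ be $Q$ with $f_1$ and $f_2$ deleted. Put $D_2=\mathbb E\operatorname{tr}(I-H)^2$ and $\beta=D^2/n$. Then $\beta\le D<\min(n,p)$, and
$$\mathbb E\operatorname{tr}Q=p-D,\qquad \mathbb E\operatorname{tr}Q^2=p-2D+D_2 .$$
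Exchangeability, and Jensen's inequality for the diagonal entries, give
$$D_2\ge\beta+n(n-1)\,\mathbb EH_{12}^2.\tag{11}$$

The leading $2\times2$ block of $H$ is $(I+\Gamma)^{-1}$, where $\Gamma_{ij}=f_i^TQ''f_j$. Since $\det(I+\Gamma)\le(1+\Gamma_{11})(1+\Gamma_{22})$,
$$|H_{12}|\ge|\tilde f_1^T\tilde f_2|,\qquad \tilde f_i=\frac{Q''^{1/2}f_i}{1+\Gamma_{ii}}.$$
Given $f_3,\dots,f_n$, the vectors $\tilde f_1$ and $\tilde f_2$ are bounded and i.i.d. Let $M$ be their conditional second-moment matrix. For every $c\ge0$,
$$\mathbb EH_{12}^2\ge\mathbb E\operatorname{tr}M^2\ge\frac{2c}n\,\mathbb E\operatorname{tr}MQ''-\frac{c^2}{n^2}\,\mathbb E\operatorname{tr}Q''^2.\tag{12}$$

By the Sherman–Morrison formula, $Q''^{1/2}\tilde f_2=Q'f_2$. Also, $\sum_{i\ge2}Q'f_if_i^TQ'=Q'-Q'^2$. Therefore
$$\mathbb E\operatorname{tr}MQ''=\mathbb E\|Q'f_2\|^2=\frac{\mathbb E\operatorname{tr}(Q'-Q'^2)}{n-1}.$$
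Combining this with (11), (12) and (F3) gives
$$D_2-\beta\ge2c(D-D_2-1)-c^2(p-2D+D_2+2).$$
With $\theta=c/(1+c)$, this rearranges to
$$D_2\ge\beta+2\theta(D-\beta)-\theta^2(p-\beta)-2\theta .$$
The choice $\theta=(D-\beta)/(p-\beta)\in[0,1)$ yields
$$\mathbb E\operatorname{tr}H^2=n-2D+D_2\ge\frac{(n-D)^2}n+\frac{(D-\beta)^2}{p-\beta}-2=\frac{(n-D)^2}{n-D^2/p}-2.\qquad∎$$

### D. Proof of Theorem 3

*1) White Gaussian fake features.* By (9), uniformly on $\Omega$,
$$\mathbb E[\nu\mid A_F]=\frac\eta z\big(h_1(z)-h_2(z)\big)\to\frac{d^2}{\phi-d^2}.$$
Then (8) and the bound on $\Omega^c$ from Appendix B give $\varepsilon_y\to\Phi_y(\xi)$.

*2) Arbitrary fake features.* Pass to subsequences as in Appendix B. The case $\xi=\infty$ is covered by (10). Otherwise (6) holds with $h\ge\underline h(d)$. By (8) and Lemma 3, for every $d_0\in[0,\min(1,\phi))$,
$$\liminf\varepsilon_y\ge\big(s+b_1(\xi)\big)\,\frac\phi{\phi-d_0}\cdot\frac{1-\omega(d_0)h}{1-g_1(\xi)h}.\tag{13}$$
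We set $\omega(1)=\infty$ and distinguish two cases.

*Case $\omega(d(\xi))\le g_1(\xi)$.* Here $d<1$ and $d/\phi\le(1-d)g_1<1$, so $\xi\in\mathcal I$. Take $d_0=d$. The last fraction in (13) is non-decreasing in $h$, so we may replace $h$ by $\underline h(d)$. The right side then equals $\Phi_y(\xi)$.

*Case $\omega(d(\xi))>g_1(\xi)$.* There is a $\xi_0>\xi$ in $\mathcal I$ with $\omega(d(\xi_0))=g_1(\xi_0)$. To see this, increase the argument from $\xi$. One of two things happens:

- The function $d$ reaches zero. There $\omega=0<g_1$.
- The function $d$ stays positive, so $\ell=0$ and $\gamma\le1$. Then $d\downarrow1-\gamma<\phi$ and $g_1\to1/\gamma$, while $\omega\to(1-\gamma)/(\phi\gamma)<1/\gamma$.

In either case, the intermediate value theorem gives $\xi_0$.

The function $b_1$ is non-increasing. So is $g_1$: with $I_j=\int\lambda^j(1+\xi\lambda)^{-j}d\pi$, Cauchy–Schwarz gives
$$g_1'=\frac{2\big(I_2^2-(\ell+I_1)I_3\big)}{(\ell+I_1)^3}\le0 .$$
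Take $d_0=d(\xi_0)$. Then $\omega(d_0)\le g_1(\xi)$, so the last fraction in (13) is at least one. Hence
$$\liminf\varepsilon_y\ge\frac{s+b_1(\xi_0)}{1-d_0/\phi}=\Phi_y(\xi_0),$$
where the equality uses $(1-d_0)^2g_1(\xi_0)=d_0(1-d_0)/\phi$. ∎

*3) The values in Remark 1.* All non-zero eigenvalues of $A_FA_F^T$ are at least $n^2$, and the expected rank is $n(1-e^{-1})+o(n)$. So (6) holds with $h=1-d=e^{-1}$. Moreover, $g_1=1/\gamma=1/5$.

Let $N$ be the number of rows of $A_F$ that equal $a_{F*}^T$. Then $\nu=N/(N+z/n)^2\le1$, and $N$ is asymptotically Poisson with mean one. Since $\gamma>1$, $\xi(C)$ is bounded over all $C$, so Lemma 1 also shows that $\Omega^c$ is negligible. By (8),
$$\frac{\lim\varepsilon_y}{s+b_1}=\frac{1+e^{-1}\sum_{j\ge1}1/(j\cdot j!)}{1-e^{-1}/5}\approx1.60,\qquad \frac{\Phi_y}{s+b_1}=\frac1{1-e^{-2}/5-(1-e^{-1})^2}\approx1.74 .$$

### E. Proofs of Corollaries 1 and 2

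*Corollary 1.* Both expressions in (1) are continuous and increasing in $t$, so it suffices to consider $t=0$. In that case,
$$\Phi_S<\Phi_S^{LS}\iff u^2+\frac{d^2}\phi<1,\qquad \Phi_y<\Phi_y^{LS}\iff\gamma u^2+\frac{d^2}\phi<\gamma .$$
With $d=1-\gamma u$, the first quadratic has the minimum $1/(\gamma^2+\phi)$, at $u=\gamma/(\gamma^2+\phi)$. The second has the minimum $1/(\gamma+\phi)$, at $u=1/(\gamma+\phi)$. This gives the two thresholds. Above its threshold, each minimizer satisfies $0<u<1$ and $0<d<\phi$, so it corresponds to a point of $\mathcal I$. ∎

*Corollary 2.* The derivative $R'$ has the sign of $\gamma us-t(1-u)(1-\gamma u)$, which increases from negative to positive values. So $u_0$ is the unique minimizer of $R$, and
$$R(u_0)=\frac s{1-\gamma u_0}=s+t(1-u_0).$$
If $\gamma<1$, least squares corresponds to $R(1)>R(u_0)$.

By (1), both $\Phi_y$ and $s+\Phi_S$ are at least $R$. Uniformly near $u_0$,
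$$\Phi_y=R+\frac{Rd^2}{\phi(1-\gamma u^2)}+O(\phi^{-2}),\qquad s+\Phi_S=R+\frac{Rd^2\gamma u^2}{\phi(1-\gamma u^2)}+O(\phi^{-2}).$$
Their minimizers therefore tend to $u_0$, and the expansions follow. ∎

### F. Proof of Lemma 1

By rotational invariance, take $C=\operatorname{diag}(c_i)$. For a random variable, $O(\cdot)$ denotes a bound on every fixed $L^p$ norm, for large $n$ and uniformly in $C$ and $i$. Let $a_i^T$ be row $i$ of $A$. Let $A_i$, $G_i$, $T_i$ and $r_i$ be computed without sample $i$, and put $\zeta_i=a_i^TT_ia_i$. By (2), $0\preceq T\preceq T_i\preceq I$.

*1) Invertibility.* Let $\theta=L\lambda_+/(1+L\lambda_+)<1$. We have $q\asymp n$ and
$$\sum_i\frac q{c_i+q}=\xi q\le\theta k .$$
Choose $\delta>0$ with $(1+\delta)\theta\le1-\delta$. Then $J=\{i:c_i\le\delta q\}$ has at most $(1-\delta)k$ elements. The rows indexed by $J$ are almost surely linearly independent, so $G$ is invertible.

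Let $\Pi_i$ be the projection onto the orthogonal complement of $\{a_j:j\in J\setminus\{i\}\}$. Its rank is at least $\delta k$. Whenever $\beta_i=0$,
$$\|\Pi_i\mathbf u\|\le\|\mathbf u-A^T\beta\|+\|A_i\|\sqrt{\beta^TC\beta/(\delta q)} .$$
By (2) and Cauchy–Schwarz, $T_i\succeq\Pi_i/(1+\|A_i\|^2/(\delta q))$. Now $\|A_i\|^2=O(n)$, and given $A_i$, the variable $a_i^T\Pi_ia_i$ stochastically dominates $\lambda_-\chi^2_{\lceil\delta k\rceil}$. Hence $1/\zeta_i=O(1/n)$.

Block inversion gives $(G^{-1})_{ii}=1/(c_i+\zeta_i)$, $\operatorname{tr}G_i^{-1}\le\operatorname{tr}G^{-1}$, and
$$I-T=\sum_i\frac{T_ia_ia_i^T}{c_i+\zeta_i},\qquad T_i-T=\frac{T_ia_ia_i^TT_i}{c_i+\zeta_i},\tag{14}$$
$$\alpha_i=\frac{w_i+a_i^Tr_i}{c_i+\zeta_i},\qquad r=r_i-\alpha_iT_ia_i.\tag{15}$$

*2) First moments.* Let $M$ be deterministic with bounded norm. The matrix $T_i-T$ has rank one and norm at most one, so (F2) applies to $\operatorname{tr}MT\Sigma$. Also, given $T_i$, the Gaussian quadratic form $a_i^TMT_ia_i$ deviates from its mean by $O(\sqrt n)$. Thus
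$$a_i^TMT_ia_i=\mathbb E\operatorname{tr}MT\Sigma+O(\sqrt n).\tag{16}$$
In particular, $\zeta_i=\bar q+O(\sqrt n)$, where $\bar q=\mathbb E\operatorname{tr}T\Sigma$. By step 1, $\bar q\asymp n$ and
$$\frac1{c_i+\zeta_i}=\frac{1+O(n^{-1/2})}{c_i+\bar q}.\tag{17}$$

Put $\bar\xi=\sum_i(c_i+\bar q)^{-1}=O(1)$. Test (14) against deterministic unit vectors, use (17), and take expectations. In spectral norm, this gives $\mathbb ET_i-\mathbb ET=O(1/n)$ and
$$I-\mathbb ET=\bar\xi\,(\mathbb ET)\Sigma+O(n^{-1/2}).$$
So $\mathbb ET=(I+\bar\xi\Sigma)^{-1}+O(n^{-1/2})$ and $\bar q=q(\bar\xi)+O(\sqrt n)$. It follows that $\Delta_C(\bar\xi)=O(\sqrt n)$, and (3) gives $\bar\xi=\xi+O(n^{-1/2})$. Hence $\mathbb ET=\bar T+O(n^{-1/2})$, and (17) holds with $q$ in place of $\bar q$.

*3) Second moments.* We have $r=Tx-A^TG^{-1}w$ and
$$\operatorname{tr}A^TG^{-2}A\le\operatorname{tr}G^{-1}\le\sum_i1/\zeta_i=O(1).$$
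So $\|r\|=O(1)$, and likewise $\|r_i\|=O(1)$. By (15), $\alpha_i=O(1/(c_i+q))$ and $\|r-r_i\|=O(n^{-1/2})$. With $P'=s+\mathbb Er^T\Sigma r$, (15) and (17) give
$$\mathbb E\alpha_i^2=\frac{P'+O(n^{-1/2})}{(c_i+q)^2}.\tag{18}$$
Changing the sign of $(a_i,w_i)$ changes the sign of $\alpha_i$ alone, so $\mathbb E\alpha\alpha^T$ is diagonal.

Since $x-r=\sum_i\alpha_ia_i$, (15)–(18) give
$$\begin{aligned}\mathbb E(x-r)^TMr&=\sum_i\mathbb E\big[\alpha_ia_i^TMr_i-\alpha_i^2a_i^TMT_ia_i\big]\\&=\xi\,\mathbb Er^T\Sigma Mr-P'\psi\operatorname{tr}M\bar T\Sigma+O(n^{-1/2}).\end{aligned}$$
Also, $\mathbb Ex^TMr=\operatorname{tr}K_xM\bar T+O(n^{-1/2})$. Taking $M=\bar T\Sigma^j$ for $j=0,1$ yields
$$\mathbb Er^T\Sigma^jr=\operatorname{tr}K_x\Sigma^j\bar T^2+P'\psi\operatorname{tr}\Sigma^{j+1}\bar T^2+O(n^{-1/2}).$$
Finally, $\psi\le\xi/q$ and $\xi\Sigma\bar T\preceq\theta I$, so $\psi\operatorname{tr}\Sigma^2\bar T^2\le\theta<1$. The case $j=1$ therefore gives $P=O(1)$ and $P'=P+O(n^{-1/2})$. The case $j=0$ and (18) give the remaining claims. ∎

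### G. Proof of Lemma 2

If $\xi(C)>L$, then $\Delta_C(L)<0$. As $c\to\infty$, $\Delta_{C+cI}(L)\to Lq(L)>0$. So $\xi(C+cI)=L$ for some $c>0$. By (2), $T$ increases with $C$. Lemma 1 applied to $C+cI$ thus gives
$$\mathbb E\operatorname{tr}T\le\frac k{1+L\lambda_-}+o(n).$$

Let $W=A^TG^+$ and $S=(A^TA+\delta n\Sigma)^{-1}$, with $\delta>0$. Since $ASA^T\preceq I$ and $WA=I-T$,
$$\begin{aligned}\frac1s\,\mathbb Er^T\Sigma^jr&\ge\mathbb E\operatorname{tr}\Sigma^jWW^T\ge\mathbb E\operatorname{tr}\Sigma^j(I-T)S(I-T)\\&\ge\mathbb E\operatorname{tr}\Sigma^jS-\frac{2\lambda_+^j}{\delta n\lambda_-}\,\mathbb E\operatorname{tr}T .\end{aligned}$$
The last term vanishes when first $n\to\infty$ and then $L\to\infty$.

By rotational invariance of $A\Sigma^{-1/2}$ and (F1), $\mathbb ES=(m_\delta+o(1))\Sigma^{-1}/n$. Here $m_\delta>0$ solves $\delta m=1-m/(1+\gamma m)$. As $\delta\downarrow0$, $m_\delta\to1/(1-\gamma)_+$. ∎

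### H. Proof of Lemma 3

We may assume that $V<\infty$ and $d_0>0$. Pass to a subsequence with $V_n:=\mathbb E[\nu1_\Omega]\to V$. Let $\kappa=1/(1+f_*^TQf_*)$. Since $\nu=f_*^T(Q-Q^2)f_*$,
$$1=\kappa(1+\nu)+\kappa\|Qf_*\|^2.\tag{19}$$
Both terms lie in $[0,1]$. We bound their expectations in turn.

*1) The first term.* Append $f_*^T$ to $F$ as a last row. The last column of the enlarged matrix $H$ is $\kappa(-HFf_*,1)$. By exchangeability and (F3), $\mathbb E\kappa^2(1+\nu)\to h$. Cauchy–Schwarz on $\Omega$ gives
$$\mathbb E\kappa(1+\nu)\le\sqrt{(1+V)h}+o(1).$$

*2) The second term.* Let $Q'$ be $Q$ with $f_1$ deleted, and let
$$\Omega'=\big\{|\operatorname{tr}Q'^j-\mathbb E\operatorname{tr}Q^j|\le n^{2/3}-1,\ j=1,2\big\}.$$
By (F2) and (F3), $\Omega'\subset\Omega$ and $\mathbb P(\Omega')\to1$. For $i\in\{1,*\}$, put
$$\beta_i=1+f_i^TQ'f_i,\qquad \tilde f_i=\frac{Q'^{1/2}f_i}{\sqrt{\beta_i}},\qquad \rho=\tilde f_1^T\tilde f_* .$$
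Then $\|\tilde f_i\|<1$. The Sherman–Morrison formula gives
$$(f_1^TQf_*)^2=\rho^2\,\frac{\beta_*}{\beta_1},\qquad \kappa\|Qf_*\|^2=\frac{\|Q'^{1/2}(\tilde f_*-\rho\tilde f_1)\|^2}{1-\rho^2}.\tag{20}$$

We have $\nu=\sum_i(f_i^TQf_*)^2$, and $\Omega$ is symmetric in the rows. Hence
$$V_n\ge n\,\mathbb E\Big[\rho^2\,\frac{\beta_*}{\beta_1}\,1_{\Omega'}\Big]\ge n\,\mathbb E[\rho^21_{\Omega'}].$$
The last step exchanges $f_1$ and $f_*$, and uses $\beta_*/\beta_1+\beta_1/\beta_*\ge2$. In particular, $\rho\to0$ in probability.

Let $M=\mathbb E[\tilde f_*\tilde f_*^T\mid f_2,\dots,f_n]$, so that $\operatorname{tr}M^2=\mathbb E[\rho^2\mid f_2,\dots,f_n]$. By (20), bounded convergence and Cauchy–Schwarz,
$$\mathbb E\kappa\|Qf_*\|^2=\mathbb E[1_{\Omega'}\operatorname{tr}MQ']+o(1)\le\sqrt{\tfrac{V_n}n\,\mathbb E\operatorname{tr}Q'^2}+o(1).$$
By (F3), $\frac1n\mathbb E\operatorname{tr}Q'^2\to\phi-1+h$.

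*3) Conclusion.* Taking expectations in (19) gives
$$1\le\sqrt{(1+V)h}+\sqrt{V(\phi-1+h)} .$$
The arithmetic–geometric mean inequality, applied to each root, gives
$$2\le(1-d_0)(1+V)+\frac h{1-d_0}+\frac{\phi-d_0}{d_0}\,V+\frac{d_0}{\phi-d_0}(\phi-1+h).$$
Collecting terms and dividing by $\phi-d_0^2>0$, we obtain
$$\frac V{d_0}+\frac h{(1-d_0)(\phi-d_0)}\ge\frac1{\phi-d_0},$$
which is equivalent to the claim. ∎
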